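\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{remark}[propo]{Remark}
\newtheorem{theo}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{ex}[propo]{Example}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathcal T}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\xx}{\mathbf x}
\newcommand{\zz}{\mathbf z}

\begin{document}
\title{A sharp redundancy threshold for the robust eigenvectors of even-order equiangular tight frame tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tensor power iteration can only be trusted to decompose a tensor if all robust eigenvectors are generators. We study this property for the equally weighted tensor of order $d$ generated by an equiangular tight frame of $r$ vectors in $\R^n$ or $\C^n$; in the complex case the tensor is Hermitian. We assume coherence $\alpha\le\frac13$, which is automatic for $n\ge8$. For even $d\ge4$ we prove that the robust eigenvectors are exactly the frame vectors whenever $r/n\le(d-1)(1-\alpha)$. If the inequality is strict, the iteration converges to a frame vector from almost every starting point. The threshold $d-1$ is optimal for every even $d\ge 4$: infinitely many real equiangular tight frames with $r/n=(d-1)(1+\alpha)$ produce spurious robust eigenvectors. Regardless of the redundancy, there are none for even $d\ge2\sqrt{n+1}+4$, and over $\C$ this is asymptotically optimal up to a factor of two. For odd $d$ we treat real frames with zero sum and $r/n\le(1-\varepsilon)(d-1)$ in large dimensions.
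\end{abstract}

\section{Introduction}
A basic task of numerical multilinear algebra is to recover the unit vectors $\vv_k$ in a symmetric decomposition
\begin{equation}\label{eq:T}
\T=\sum_{k=1}^r\vv_k^{\otimes d}
\end{equation}
from the entries of $\T$. The simplest method is the tensor power iteration, whose attracting fixed points are called robust eigenvectors. If the $\vv_k$ are orthonormal and $d\ge 3$, they are the only robust eigenvectors, and almost every starting point leads to one of them \cite{AGH14}. Orthonormality restricts the rank to $r\le n$. One therefore wants to know which overcomplete frames share this behaviour \cite{ORS15}.

Muller, Robeva and Usevich \cite{MRU21} proposed equiangular tight frames (ETFs) for this role. They showed that for even $d$ the vectors of a real ETF are eigenvectors of \eqref{eq:T}, and that they are robust if $d$ is large enough. They left open whether there are \emph{spurious} robust eigenvectors, that is, robust eigenvectors which are not generators. For the regular simplex, $r=n+1$, they conjectured that there are none.

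The present work starts from the paper \cite{CRS22} of Czapli\'nski, Raasch and Steinberg, who listed all real eigenvectors of the regular simplex tensors and examined their robustness for $n=2,3$. The simplex conjecture was then proved by Wang, Geng and Zhang \cite{WGZ23}. The conclusion of \cite{CRS22} asks about equiangular sets of more than $n+1$ vectors and about the complex case. The method of listing all eigenvectors does not extend to these cases, since it relies on there being only one linear relation among the generators.

In this paper we determine the robust eigenvectors without computing the others. Consider a real or complex ETF with coherence $\alpha\le\frac13$, and let $d\ge4$ be even. Over $\C$ we use the Hermitian analogue of \eqref{eq:T}. Put $n_\R=n$ and $n_\C=2n-1$. Our main result, Theorem \ref{theo:main}, states that the robust eigenvectors are exactly the frame vectors if
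\begin{equation}\label{eq:crit}
\min\Big\{\frac rn,\;1+(n_\F-1)\alpha\Big\}\le(d-1)(1-\alpha).
\end{equation}
If the inequality is strict, all other eigenvectors are repelling, and the iteration finds a frame vector from almost every starting point. The criterion involves only the numbers $n$, $r$ and $d$. For $n\ge8$ it holds for all even $d\ge4$ if $r\le2n$, and for all $r$ if $d\ge2\sqrt{n+1}+4$.

Some condition of this kind is necessary. For every even $d\ge4$ we find infinitely many real ETFs with $r/n=(d-1)(1+\alpha)$ and $\alpha\to0$ whose tensors have spurious robust eigenvectors. Hence $d-1$ is the exact asymptotic redundancy up to which all ETFs behave like orthonormal bases. For normalized Steiner ETFs with block size $k$ and replication number at least $2k+1$, the answer in even order is complete: spurious robust eigenvectors exist if and only if $d\le k+1$. We also prove an asymptotic result for odd $d$ and real frames with zero sum.

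Beyond the simplex, the closest earlier result that we know is due to Qu, Zhai, Li, Zhang and Zhu \cite{QZL19}. They consider $d=4$ and real unit-norm tight frames, not necessarily equiangular, with coherence $\alpha<\frac1{40}$ and $r/n\le3/(1+6\alpha+6\xi^{3/5}\alpha^{2/5})$, where $\xi>64$. They show that every local maximizer of the associated quartic form is close to a frame vector, and they ask whether the bound $3$ can be improved. Our examples show that it cannot, unless further hypotheses are made. The idea of testing the Hessian against the best correlated generator comes from that work and from Ge and Ma \cite{GM17}, who also use its trace.

The paper is organized as follows. Section \ref{sec:prel} fixes the notation and recalls the dynamics of the iteration. Section \ref{sec:eig} contains the main estimates, which bound the eigenvalue of a non-repelling spurious eigenvector from both sides. In Section \ref{sec:rob} we deduce the robustness theorems and construct the examples.

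\section{Preliminaries and notation}\label{sec:prel}
\subsection{Equiangular tight frames}
Let $\F\in\{\R,\C\}$. The inner product of $\F^n$ is linear in its first argument. We also regard $\F^n$ as a real Euclidean space and write $\zz^\top\ww:=\re\langle\zz,\ww\rangle$. Gradients and Hessians refer to this real structure.

Let $r>n\ge2$. Unit vectors $\vv_1,\ldots,\vv_r\in\F^n$ form an \emph{equiangular tight frame} with \emph{redundancy} $A=r/n$ and \emph{coherence} $\alpha$ if
\begin{equation}\label{eq:etf}
\sum_{k=1}^r\langle\xx,\vv_k\rangle\vv_k=A\xx\quad(\xx\in\F^n),\qquad|\langle\vv_j,\vv_k\rangle|=\alpha\quad(j\ne k).
\end{equation}
Taking $\xx=\vv_1$ gives $(r-1)\alpha^2=A-1$. Comparison with the frame operator of two of the vectors gives $A\ge1+\alpha$. Gerzon's bound states that $r\le n(n+1)/2$ over $\R$ and $r\le n^2$ over $\C$, see \cite{W18}. Hence
\begin{equation}\label{eq:gerzon}
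A\le\frac{n_\F+1}2,\qquad\alpha^2\le\frac1{n+1}.
\end{equation}
In particular $\alpha\le\frac13$ if $n\ge8$. For a real ETF with $r>n+1$, either $1/\alpha$ is an odd integer, or $r=2n$ and $n$ is odd \cite{STDH07}. So the only real ETFs with $\alpha>\frac13$ have $(n,r)=(2,3)$ or $(3,6)$.

Throughout the paper we abbreviate
\begin{equation}\label{eq:const}
K:=(d-1)(1-\alpha),\qquad B:=1+(n_\F-1)\alpha,\qquad\varrho:=(d-1)\alpha^{d-2}A.
\end{equation}
Condition \eqref{eq:crit} then reads $\min\{A,B\}\le K$.

\subsection{Frame tensors and their eigenvalues}
For $\xx\in\F^n$ we write $y_k:=\langle\xx,\vv_k\rangle$. If $\F=\R$, the \emph{frame tensor} $\T$ is given by \eqref{eq:T}. If $\F=\C$, we only consider even $d$ and take the Hermitian tensor $\T=\sum_k(\vv_k\vv_k^*)^{\otimes d/2}$, which does not depend on the phases of the $\vv_k$. Put $c_k:=|y_k|^{d-2}$ for even $d$ and $c_k:=y_k^{d-2}$ for odd $d$. In all cases the energy and the partial contraction of $\T$ are
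\[
J(\xx)=\sum_{k=1}^rc_k|y_k|^2,\qquad\T\cdot\xx^{d-1}=\frac1d\nabla J(\xx)=\sum_{k=1}^rc_ky_k\vv_k.
\]
A vector $\xx\ne\mathbf0$ is an \emph{eigenvector} with \emph{eigenvalue} $\mu$ if $\T\cdot\xx^{d-1}=\mu\xx$. Then $\mu\|\xx\|^2=J(\xx)$, so $\mu>0$ if $d$ is even. We identify eigenvectors that span the same $\F$-line, and we call an eigenvector \emph{spurious} if it is not a multiple of any $\vv_k$.

Let $\mathbf H:=\frac1d\nabla^2J(\xx)$. With $z_k=\langle\ww,\vv_k\rangle$ we have
\begin{equation}\label{eq:H}
\ww^\top\mathbf H\ww=\sum_{y_k\ne0}c_k\Big(|z_k|^2+(d-2)\frac{(\re\bar y_kz_k)^2}{|y_k|^2}\Big).
\end{equation}
Over $\R$ this equals $(d-1)\sum_kc_k|z_k|^2$, and over $\C$ it lies between $0$ and that sum. At an eigenvector, $\mathbf H\xx=(d-1)\mu\xx$, and over $\C$ also $\mathbf H(i\xx)=\mu\,i\xx$.

\subsection{Tensor power iteration}
The tensor power iteration repeatedly applies the map
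\[
\varphi(\xx)=\frac{\T\cdot\xx^{d-1}}{\|\T\cdot\xx^{d-1}\|}
\]
of the unit sphere. This map also acts on $\F$-lines. An eigenvector with $\mu\ne0$ is \emph{robust} if its line attracts all nearby lines. For odd $d$ we can arrange $\mu>0$ by a change of sign. The Jacobian of $\varphi$ at the normalized eigenvector is then the restriction of $\mathbf H/\mu$ to the tangent space, cf.\ \cite{MRU21}. This operator does not depend on the length of $\xx$. If its spectral radius on $\{\ww:\langle\ww,\xx\rangle=0\}$ is less than $1$, then $\xx$ is robust. If it exceeds $1$, we call $\xx$ \emph{repelling}. A non-repelling eigenvector with $\mu>0$ therefore satisfies
\begin{equation}\label{eq:second}
\mathbf H\preceq\mu\big(\mathbf I+(d-2)t\,\xx\xx^\top\big),\qquad t:=\|\xx\|^{-2}.
\end{equation}

The next lemma combines standard arguments from \cite{KR02,KM11,LSJR16}.
\begin{lemma}\label{lemma:dyn}
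Let $d\ge4$ be even.
\begin{enumerate}[(i)]
\item A robust normalized eigenvector is a local maximizer of $J$ on the unit sphere. In particular it is non-repelling.
\item Every orbit of $\varphi$ converges to an eigenvector. For almost every starting point, the limit is non-repelling.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|\xx\|=1$ and $\xx^+=\varphi(\xx)$. Since $J$ is convex,
\begin{equation}\label{eq:ascent}
J(\xx^+)-J(\xx)\ge\nabla J(\xx)^\top(\xx^+-\xx)=\tfrac12\|\nabla J(\xx)\|\,\|\xx^+-\xx\|^2.
\end{equation}
So $J$ does not decrease along orbits, and a robust eigenvector is a local maximizer. The Hessian of $J$ on the sphere is $d(\mathbf H-\mu\mathbf I)$, and $\mathbf H\succeq0$. This proves (i).

The gradient of the analytic function $\tilde J=J/\|\cdot\|^d$ at $\xx$ has norm at most $\|\nabla J(\xx)\|\|\xx^+-\xx\|$. By \eqref{eq:ascent}, each step increases $\tilde J$ by at least $\frac12\|\nabla\tilde J(\xx)\|\|\xx^+-\xx\|$, and by a positive amount unless $\xx^+=\xx$. Bounded sequences with these two properties converge \cite{AMA05}. The limit is a fixed point of $\varphi$.

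At a repelling fixed point, let $E$ be the eigenspace of the largest eigenvalue of the Jacobian. Work in a chart on a small compact neighbourhood $U$. Suppose that the $E$-component of the difference of two points of $U$ is at least as long as the orthogonal component. Then the same holds for their images, and the $E$-component grows by a fixed factor greater than $1$. Hence the closed set of points whose orbits stay in $U$ meets each translate of $E$ at most once, and it is a null set. Countably many such neighbourhoods contain all repelling fixed points in their interiors. Finally, $\mathbf H$ is positive definite wherever all $y_k\ne0$. Thus $\varphi$ is a local diffeomorphism outside a null set, and preimages of null sets are null. This proves (ii).
\end{proof}

\section{Non-repelling eigenpairs of frame tensors}\label{sec:eig}
In this section $d\ge4$ is even and $\xx$ is a \emph{spurious, non-repelling} eigenvector. We renumber the frame, rescale $\xx$, and multiply $\vv_2,\ldots,\vv_r$ by unimodular scalars, so that
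\begin{equation}\label{eq:norm}
y_1=1,\qquad|y_k|\le1,\qquad\langle\vv_1,\vv_k\rangle=\alpha\quad(k\ge2).
\end{equation}
This does not change $\T$. We denote by $\mu$ the eigenvalue for this scaling, and we have $t=\|\xx\|^{-2}<1$. We will bound $\mu$ from below in general and from above under either half of \eqref{eq:crit}.

\subsection{Generic theory}
By \eqref{eq:etf},
\begin{equation}\label{eq:mean}
\alpha\sum_{k\ge2}\vv_k=(A-1)\vv_1,\qquad\text{hence}\qquad\sum_{k\ge2}y_k=\frac{A-1}\alpha=(r-1)\alpha.
\end{equation}
As observed in \cite{MRU21} for real frames, it follows that $\vv_1$ is an eigenvector with eigenvalue $1+(A-1)\alpha^{d-2}$. By \eqref{eq:H}, the operator $\mathbf H_1=\frac1d\nabla^2J(\vv_1)$ satisfies
\begin{equation}\label{eq:H1}
0\le\ww^\top\mathbf H_1\ww\le\varrho\|\ww\|^2\qquad\text{if }\langle\ww,\vv_1\rangle=0.
\end{equation}

We first extract three scalar inequalities from \eqref{eq:second}.
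\begin{lemma}\label{lemma:tests}
We have
\begin{align}
\mu&\ge1+(d-2)(1-t),\label{eq:one}\\
\mu\,(1+|y_k|^d)&\ge(d-1)c_k\big(1+|y_k|^2-2\alpha\re y_k\big)\ge Kc_k(1+|y_k|^2)\quad(k\ge2),\label{eq:two}\\
\sum_{k=1}^rc_k&\le\mu\,\frac{d-2+n_\F}{d-1}.\label{eq:trace}
\end{align}
\end{lemma}
\begin{proof}
For $y_k\ne0$ let $\tilde\vv_k:=(y_k/|y_k|)\vv_k$, so that $\langle\xx,\tilde\vv_k\rangle=|y_k|$. Put $\mathbf M:=\sum_{y_k\ne0}c_k\tilde\vv_k\tilde\vv_k^\top$ and $\mathbf Q:=\mathbf I+(d-2)t\xx\xx^\top$. Then $\mathbf M\xx=\mu\xx$, and \eqref{eq:H} and \eqref{eq:second} give
\[
(d-1)\mathbf M\preceq\mathbf H\preceq\mu\mathbf Q.
\]
So all other eigenvalues of $\mathbf M$ are at most $\mu/(d-1)$. The rank of $\mathbf M$ is at most $n_\F$, because $\mathbf M(i\xx)=\mathbf0$ in the complex case. Taking the trace yields \eqref{eq:trace}.

Now let $\zz=\sum_ka_k\tilde\vv_k$ with real $a_k$, and let $\ww=\mathbf Q^{-1}\zz$. By the Cauchy--Schwarz inequality,
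\[
(\zz^\top\ww)^2\le\Big(\sum_k\frac{a_k^2}{c_k}\Big)\ww^\top\mathbf M\ww\le\Big(\sum_k\frac{a_k^2}{c_k}\Big)\frac\mu{d-1}\,\zz^\top\ww.
\]
Since $\mathbf Q^{-1}=\mathbf I-\frac{d-2}{d-1}t\xx\xx^\top$, this means that
\[
(d-1)\|\zz\|^2-(d-2)t(\zz^\top\xx)^2\le\mu\sum_k\frac{a_k^2}{c_k}.
\]
The choice $\zz=\vv_1$ gives \eqref{eq:one}. For $y_k\ne0$, the vector $\zz=|y_k|\vv_1-\tilde\vv_k$ is orthogonal to $\xx$, and $\|\zz\|^2=1+|y_k|^2-2\alpha\re y_k$. This gives the first inequality in \eqref{eq:two}, which is trivial for $y_k=0$. The second follows from $2\re y_k\le1+|y_k|^2$.
\end{proof}

Next we compare the curvature of $J$ at $\xx$ with that at $\vv_1$. This shows that $\mu$ cannot be close to $1$.
\begin{lemma}\label{lemma:gap}
If $\varrho\le1$, then $\mu\ge1+\sqrt{1-\varrho}$.
\end{lemma}
\begin{proof}
The vector $\ww:=\xx-\vv_1\ne\mathbf0$ satisfies $\langle\ww,\vv_1\rangle=0$ and $\ww^\top\xx=\|\ww\|^2=1/t-1$. Let $g(\tau):=J(\vv_1+\tau\ww)/d$. As $\vv_1$ and $\xx$ are eigenvectors, $g'(0)=0$ and $g'(1)=\mu\|\ww\|^2$. By \eqref{eq:H1}, \eqref{eq:second} and \eqref{eq:one},
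\[
g''(0)\le\varrho\|\ww\|^2,\qquad g''(1)\le\mu\|\ww\|^2\big(1+(d-2)(1-t)\big)\le\mu^2\|\ww\|^2.
\]
Each summand of $g$ has the form $(a(\tau-\tau_0)^2+b)^{d/2}$ with $a,b\ge0$, so $g''$ is convex. Therefore $g'(1)-g'(0)\le\frac12(g''(0)+g''(1))$, that is, $2\mu\le\varrho+\mu^2$. The claim follows because $\mu\ge1$ by \eqref{eq:one}.
\end{proof}

\subsection{The case $A\le K$}
Here we use the eigenvector equation in the form of a linear relation among the frame vectors.
\begin{lemma}\label{lemma:upper}
Assume $A\le K$ and $\mu<A$. Define $u\in(0,1]$ by $u^{d+1}=\alpha/(A-1)$. Then
\begin{equation}\label{eq:upper}
\mu\le A\,\frac{u^{d-2}+u^d}{1+u^d}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\Lambda:=\mu/A<1$, $\psi(y):=(\Lambda-|y|^{d-2})y$ and $\kappa:=(1-\Lambda)u^{d+1}>0$. By \eqref{eq:etf}, the eigenvector equation reads $\sum_k\psi(y_k)\vv_k=\mathbf0$. Its inner products with $\vv_1$ and $\xx$ give
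\[
\alpha\sum_{k\ge2}\psi(y_k)=1-\Lambda=\sum_{k\ge2}\psi(y_k)\bar y_k.
\]
Together with \eqref{eq:mean} and $(r-1)\alpha^2=A-1$, this implies
\begin{equation}\label{eq:orth}
\sum_{k\ge2}\big(\psi(y_k)-\kappa\big)=0,\qquad\sum_{k\ge2}\big(\psi(y_k)-\kappa\big)\bar y_k=0.
\end{equation}
Moreover, \eqref{eq:two} and $A\le K$ show that
\begin{equation}\label{eq:slack}
\Lambda-c_k\ge(1-\Lambda)|y_k|^d\ge0\qquad(k\ge2).
\end{equation}

By \eqref{eq:orth}, $\kappa$ is the mean of the numbers $\re\psi(y_k)\le\psi(|y_k|)$, $k\ge2$. The function $\psi$ is strictly concave on $[0,\infty)$, vanishes at $0$ and tends to $-\infty$. Hence $\{y\ge0:\psi(y)\ge\kappa\}$ is an interval $[p_-,p_+]$ with $0<p_-\le p_+$. For $k\ge2$ we have the identity
\begin{multline*}
\re\big[(\psi(y_k)-\kappa)(\bar y_k-p_-)\big]\\
=\big(\psi(|y_k|)-\kappa\big)\big(|y_k|-p_-\big)+\big(p_-(\Lambda-c_k)+\kappa\big)\big(|y_k|-\re y_k\big).
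\end{multline*}
The left-hand sides sum to zero by \eqref{eq:orth}. If $|y_k|<p_+$, both terms on the right are nonnegative, and both vanish only if $y_k=p_-$. So if $|y_k|<p_+$ held for all $k\ge2$, all these $y_k$ would be equal. By \eqref{eq:mean} they would equal $\alpha$, and we would get $\xx=\vv_1$.

Consequently $|y_k|\ge p_+$ for some $k\ge2$. For this $k$, \eqref{eq:slack} gives
\[
(1-\Lambda)|y_k|^{d+1}\le\psi(|y_k|)\le\kappa=(1-\Lambda)u^{d+1}.
\]
Thus $u\ge|y_k|\ge p_+$, and so $\psi(u)\le\kappa$. This inequality is equivalent to \eqref{eq:upper}.
\end{proof}

\begin{propo}\label{propo:A}
Assume $\alpha\le\frac13$ and $A\le K$. Then $\varrho\le\frac23$. If a spurious non-repelling eigenvector exists, then $\mu=A=K$ and all $y_k\in\{0,1\}$.
\end{propo}
\begin{proof}
We have $\varrho\le(d-1)^2\alpha^{d-2}(1-\alpha)$. This is at most $\frac23$ for $d=4$ and at most $\frac{50}{243}$ for $d\ge6$. By Lemma \ref{lemma:gap},
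\begin{equation}\label{eq:lower}
\mu>1.57\quad(d=4),\qquad\mu>1.89\quad(d\ge6).
\end{equation}
Also $\mu/t=\sum_k|y_k|^d\le\sum_k|y_k|^2=A/t$. Suppose that $\mu<A$. We take $u$ from Lemma \ref{lemma:upper} and put $c:=u^{d-2}\le1$ and $\gamma:=3/(d+1)$. Then $(A-1)c=\alpha^{1-\gamma}(A-1)^\gamma$.

Let $d\ge6$. We have $A-1\le(d-2)(1-\alpha)$, and $\alpha^{1-\gamma}(1-\alpha)^\gamma$ increases on $[0,\frac13]$. Hence
\[
(A-1)c\le\tfrac13(2d-4)^{3/(d+1)}\le\tfrac13\,8^{3/7}<0.82.
\]
Since $u^d\le c\le1$, \eqref{eq:upper} yields $\mu\le2Ac/(1+c)\le2(c+0.82)/(1+c)\le1.82$.

Let $d=4$. Then \eqref{eq:upper} reads $\mu\le Ac(1+c)/(1+c^2)$. The function $\alpha^{2/5}(2-3\alpha)^{3/5}$ is maximal at $\alpha=\frac4{15}$, where it is less than $\frac23$. So $Ac\le c+\frac23$. If $c\le0.7$, we obtain
\[
\mu\le\frac{(c+\frac23)(1+c)}{1+c^2}<1.56,
\]
because the fraction increases on $[0,1]$. If $0.7\le c\le1$, then $Ac\le c+\frac13c^{-3/2}\le\frac43$ by convexity, and $(1+c)/(1+c^2)<1.15$. Thus $\mu<1.54$.

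All cases contradict \eqref{eq:lower}. Therefore $\mu=A$, which forces $|y_k|\in\{0,1\}$ for all $k$. By \eqref{eq:mean}, $|y_k|=1$ for at least one $k\ge2$. For each such $k$, \eqref{eq:two} gives $A\ge(d-1)(1-\alpha\re y_k)\ge K\ge A$. Hence $A=K$ and $y_k=1$.
\end{proof}

\subsection{The case $B\le K$}
In this case the redundancy may be large, and the trace inequality takes the place of the frame bound.
\begin{propo}\label{propo:B}
Assume $\alpha\le\frac13$ and $B\le K$. Then $\varrho\le\frac56$. If a spurious non-repelling eigenvector exists, then $\mu=B=K$ and all $y_k\in\{0,1\}$.
\end{propo}
\begin{proof}
The hypothesis $B\le K$ is equivalent to $\alpha(d-2+n_\F)\le d-2$. With \eqref{eq:gerzon} it gives
\[
\varrho\le\tfrac12(d-1)\alpha^{d-3}\big((d-2)(1-\alpha)+\alpha\big).
\]
This is at most $\frac56$ for $d=4$ and at most $\frac{10}{27}$ for $d\ge6$. So Lemma \ref{lemma:gap} shows that $\mu\ge1+1/\sqrt6>1+\alpha$.

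Let $\sigma:=\sum_{k\ge2}c_k$. The inner product of the eigenvector equation with $\vv_1$, combined with \eqref{eq:trace}, gives
\begin{equation}\label{eq:chain}
\mu-1=\alpha\sum_{k\ge2}c_k\re y_k\le\alpha\sigma\le\frac{d-2}{d-1}\,\mu-\alpha.
\end{equation}
Hence $\mu\le K$. Equality requires $B=K$ and $y_k\in\{0,1\}$ for all $k$.

It remains to prove $\mu\ge K$. By \eqref{eq:one} we have $t\ge(d-1-\mu)/(d-2)>0$, so that
\[
\sum_{k\ge2}c_k|y_k|^2=\frac\mu t-1\le\frac{(d-1)(\mu-1)}{d-1-\mu}.
\]
The Cauchy--Schwarz inequality gives $(\mu-1)^2\le\alpha^2\sigma\sum_{k\ge2}c_k|y_k|^2$. Inserting the last estimate and \eqref{eq:chain}, we arrive at
\[
(\mu-1)(d-1-\mu)\le\alpha\big((d-2)\mu-(d-1)\alpha\big).
\]
This is equivalent to $(\mu-1-\alpha)(\mu-K)\ge0$, and the first factor is positive.
\end{proof}

\section{Robustness analysis}\label{sec:rob}
\subsection{Even order}
We call a set $S$ of $m\ge2$ indices a \emph{clique} if, after multiplication of the frame vectors by unimodular scalars, $\langle\vv_j,\vv_k\rangle=\alpha$ for all distinct $j,k\in S$. Its Gram matrix has the simple eigenvalue $\beta:=1+(m-1)\alpha$, and all other eigenvalues are $1-\alpha$. Since $m\le n$ and $\beta\le A$, we have $\beta\le\min\{A,B\}$.

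\begin{theo}\label{theo:main}
Let $\T$ be the frame tensor of even order $d\ge4$ of a real or complex ETF with $\alpha\le\frac13$.
\begin{enumerate}[(i)]
\item If \eqref{eq:crit} holds, the robust eigenvectors of $\T$ are exactly $\vv_1,\ldots,\vv_r$. Up to unimodular factors, these are also the only local maximizers of $J$ on the unit sphere.
\item If \eqref{eq:crit} holds strictly, all other eigenvectors are repelling. For almost every starting point, the tensor power iteration converges to a unimodular multiple of a frame vector.
\end{enumerate}
\end{theo}
\begin{proof}
Propositions \ref{propo:A} and \ref{propo:B} give $\varrho<1$. By \eqref{eq:H1}, the Jacobian at each frame vector has spectral radius at most $\varrho$, so the frame vectors are robust. If $A<K$ or $B<K$, the same propositions exclude spurious non-repelling eigenvectors. Lemma \ref{lemma:dyn} then proves (ii).

For (i), by Lemma \ref{lemma:dyn} it suffices to show that a spurious non-repelling eigenvector $\xx$ is not a local maximizer of $J/\|\cdot\|^d$. We know that $\mu=K$, and that $(y_k)$ is the indicator vector of a set $S$ containing $1$. Let $m=|S|$. The eigenvector equation reads $K\xx=\sum_{k\in S}\vv_k$. Its inner product with $\vv_1$ gives $K=1+(m-1)\alpha$. Its inner products with the other $\vv_j$, $j\in S$, then show that $\langle\vv_k,\vv_j\rangle=\alpha$ for all distinct $j,k\in S$. Since $K\ge2$, we have $m\ge4$, and we may assume $1,2,3\in S$.

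The vector $\ww=2\vv_1-\vv_2-\vv_3$ is orthogonal to $\xx$. Moreover $\|\ww\|^2=6(1-\alpha)$ and $\|\xx\|^2=m/K$. Therefore
\begin{align*}
J(\xx+\tau\ww)&=m+6\tbinom d2(1-\alpha)^2\tau^2+6\tbinom d3(1-\alpha)^3\tau^3+O(\tau^4),\\
m\,\|\xx+\tau\ww\|^d/\|\xx\|^d&=m+3dK(1-\alpha)\tau^2+O(\tau^4).
\end{align*}
The quadratic terms agree. So $J/\|\cdot\|^d$ is larger at $\xx+\tau\ww$ than at $\xx$ for small $\tau>0$.
\end{proof}

\begin{coro}\label{coro:main}
Let $d\ge4$ be even and $\alpha\le\frac13$. The robust eigenvectors of $\T$ are exactly the frame vectors in each of the following cases:
\begin{enumerate}[(i)]
\item $r\le2n$;
\item $\F=\R$ and $d\ge\sqrt{n+1}+3$;
\item $\F=\C$ and $d\ge2\sqrt{n+1}+4$.
\end{enumerate}
\end{coro}
\begin{proof}
Case (i) follows from $K\ge2$. The inequality $B\le K$ means $d-2\ge n_\F\alpha/(1-\alpha)$, and \eqref{eq:gerzon} gives $n\alpha/(1-\alpha)\le\sqrt{n+1}+1$.
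\end{proof}

\begin{remark}
The two real ETFs with $\alpha>\frac13$ can be treated separately. The case $(n,r)=(2,3)$ is settled in \cite{CRS22}. For $(n,r)=(3,6)$, condition \eqref{eq:crit} holds, strictly, exactly for the even $d\ge6$. Then $\varrho\le\frac25$, so $\mu>1.77$. On the other hand $c\le5^{-2/7}$ and $2Ac/(1+c)<1.55$ in the proof of Proposition \ref{propo:A}. Hence Theorem \ref{theo:main} holds for all real ETFs with $n\ge3$.
\end{remark}

\subsection{Odd order}
For odd $d$ the tensor depends on the signs of the generators. Following \cite{MRU21}, we assume $\sum_k\vv_k=\mathbf0$, as is the case for the regular simplex. The weights $c_k$ can now be negative, so Lemma \ref{lemma:tests} is no longer available.

\begin{theo}\label{theo:odd}
Let $d\ge3$ be odd and $0<\varepsilon<1$. There is $n_0=n_0(d,\varepsilon)$ such that the following holds for every real ETF with $n\ge n_0$, $\sum_k\vv_k=\mathbf0$ and $A\le(1-\varepsilon)(d-1)$. The frame vectors are robust eigenvectors of $\T$, and every other eigenvector with nonzero eigenvalue is repelling.
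\end{theo}
\begin{proof}
Implied constants depend only on $d$ and $\varepsilon$. By \eqref{eq:gerzon}, $\alpha\to0$ as $n\to\infty$. Each $\vv_k$ is an eigenvector with eigenvalue $1-\alpha^{d-1}$. The spectral radius of the Jacobian there is at most $\varrho/(1-\alpha^{d-1})=O(\alpha)$, so $\vv_k$ is robust.

Let $\xx$ be a non-repelling eigenvector with $\mu>0$. After scaling and renumbering, $y_1=1=\max_ky_k$. Then $\sum_ky_k=0$, and $\Lambda:=\mu/A=\sum_ky_k^d/\sum_ky_k^2$ lies in $(0,1]$. We claim that
\begin{equation}\label{eq:oddclaim}
\sum_ky_k^{d-2}\ge-\frac{r(1-\Lambda)}{d-2}.
\end{equation}
This is clear for $d=3$. For $d\ge5$ we use two inequalities, valid for all $y\le1$:
\[
y^d-y\le\tfrac{d-1}2(1-y^2),\qquad(d-2)(y^d-y^{d-2})\le y^2-y^d.
\]
In the first, the difference of the two sides is $(1-y^2)\sum_{j=1,3,\ldots,d-2}(1+y^j)\ge0$. The second is clear unless $y=-a$ with $0<a<1$, where it reads $(d-2)a^{d-4}(1-a^2)\le1+a^{d-2}$. For $d=5$ this is $(2a-1)^2(a+1)\ge0$. For $d\ge7$ the left side is at most $2(\frac{d-4}{d-2})^{(d-4)/2}<1$. Recall that $\sum_ky_k^d>0$. Summing the first inequality gives $\sum_ky_k^2\le r$, and summing the second then gives \eqref{eq:oddclaim}.

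Testing \eqref{eq:second} with $\vv_1$, we obtain
\[
1-\alpha^2+\alpha^2\sum_ky_k^{d-2}\le\frac\mu{d-1}+\mu t\le(1-\varepsilon)\Lambda+At.
\]
We insert \eqref{eq:oddclaim} and $r\alpha^2=A-1+\alpha^2\le(1-\varepsilon)(d-2)+\alpha^2$. The result is $At\ge\varepsilon-2\alpha^2$. Thus $\sum_ky_k^2=A/t=O(1)$ for large $n$.

The eigenvector equation now gives $\mu y_j=y_j^{d-1}+O(\alpha)$ for all $j$. Taking $j=1$ shows $\mu=1+O(\alpha)$. Hence each $y_j$ is either $O(\alpha)$ or $1+O(\alpha)$. Suppose that the latter holds for some $j\ge2$, and test \eqref{eq:second} with $\vv_1-\vv_j$. The indices $k\ne1,j$ contribute $O(\alpha^2\sum_k|y_k|^{d-2})=O(\alpha^2\sqrt r)=O(\alpha)$. We get $2(d-1)\le2+O(\alpha)$, which is false for large $n$.

So $y_k=O(\alpha)$ for all $k\ge2$. The vector $\ww=\xx-\vv_1$ is orthogonal to the eigenvector $\vv_1$. By the mean value theorem,
\[
\mu\|\ww\|^2=\sum_{k\ge2}\big(y_k^{d-1}-\langle\vv_1,\vv_k\rangle^{d-1}\big)\langle\ww,\vv_k\rangle=O(\alpha^{d-2})\|\ww\|^2.
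\]
For large $n$ this forces $\xx=\vv_1$.
\end{proof}

\subsection{Spurious robust eigenvectors}
Cliques appeared above as the only borderline configurations. Beyond the threshold, their centres can be robust.

\begin{lemma}\label{lemma:clique}
Let $S$ be a clique with $\langle\vv_j,\vv_k\rangle=\alpha$ for distinct $j,k\in S$, and let $\xx=\beta^{-1}\sum_{k\in S}\vv_k$. Suppose that $c_k$ has the same value $\eta<1$ for all $k\notin S$. Then $\xx$ is a spurious eigenvector with eigenvalue $\mu=(1-\eta)\beta+\eta A$. It is robust if
\begin{equation}\label{eq:clique}
(1-\eta)(\beta-K)>(d-2)\eta A
\end{equation}
and if, for odd $d$, also $\mu>(d-1)|\eta|A$.
\end{lemma}
\begin{proof}
We have $y_k=1$ for $k\in S$. A multiple of $\vv_j$ with $j\in S$ does not have this property. A multiple of $\vv_j$ with $j\notin S$ would have $|y_j|=1/\alpha$ and $\|\xx\|^2=1/\alpha^2$, whereas $\|\xx\|^2=m/\beta<1/\alpha$. So $\xx$ is not a multiple of a frame vector.

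By \eqref{eq:etf},
\[
\sum_kc_k\vv_k\vv_k^*=(1-\eta)\sum_{k\in S}\vv_k\vv_k^*+\eta A\mathbf I.
\]
This operator maps $\xx$ to $\mu\xx$. Its other eigenvalues lie between $\eta A$ and $(1-\eta)(1-\alpha)+\eta A$. By \eqref{eq:H}, the eigenvalues of $\mathbf H$ on $\{\ww:\langle\ww,\xx\rangle=0\}$ are at most $(1-\eta)K+(d-1)\eta A$, which is less than $\mu$ by \eqref{eq:clique}. They are nonnegative for even $d$, and at least $(d-1)\eta A>-\mu$ for odd $d$.
\end{proof}

Tightness gives $m+\sum_{k\notin S}|y_k|^2=Am/\beta$. In particular $\eta=0$ if $\beta=A$. For frames with such a clique, our criterion is therefore necessary as well as sufficient.

\begin{coro}\label{coro:iff}
Let $d\ge4$ be even and $\alpha\le\frac13$, and suppose that the ETF has a clique with $\beta=A$. Then $\T$ has a spurious robust eigenvector if and only if $r/n>(d-1)(1-\alpha)$.
\end{coro}

Our main examples are the Steiner ETFs of Fickus, Mixon and Tremain \cite{FMT12}. From now on $k$ denotes a block size. Consider a Steiner system with $v$ points and $n$ blocks of size $k$, where $2\le k<v$. Any two points lie in exactly one block, and each point lies in $s=(v-1)/(k-1)$ blocks. Take a real or complex Hadamard matrix of order $s+1$ whose first row and first column consist of ones, and delete the first row. For each point, place the remaining $s$ rows in the coordinates of the blocks through that point, and divide the $s+1$ resulting columns by $\sqrt s$. These $v(s+1)$ vectors form an ETF in $\F^n$ with zero sum and
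\[
\alpha=\frac1s,\qquad A=k(1+\alpha).
\]
We call it a \emph{normalized Steiner ETF}.

\begin{theo}\label{theo:steiner}
Let $\T$ be the frame tensor of order $d$ of a normalized Steiner ETF.
\begin{enumerate}[(i)]
\item If $d$ is even, $4\le d\le k+1$ and $s\ge4$, then $\mathbf1_n$ is a spurious robust eigenvector.
\item If $d\ge4$ is even and $s\ge2k+1$, then $\T$ has a spurious robust eigenvector if and only if $d\le k+1$.
\item If the frame is real, $d$ is odd, $3\le d\le k+1$ and $s$ is large enough in terms of $k$, then $\mathbf1_n$ is a spurious robust eigenvector.
\end{enumerate}
\end{theo}
\begin{proof}
The $v$ vectors that come from the first column form a clique with $\beta=1+(v-1)/s=k$ and $\xx=\mathbf1_n/\sqrt s$. Every other column of the Hadamard matrix has sum zero. So all other frame vectors have inner product $-1/s$ with $\xx$, and Lemma \ref{lemma:clique} applies with $\eta=(-s)^{2-d}$. If $d\le k+1$, then $\beta-K\ge k/s$.

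For even $d$, condition \eqref{eq:clique} therefore follows from $(s^{d-2}-1)/(s+1)>d-2$, which holds for $s\ge4$. This proves (i). For odd $d$, \eqref{eq:clique} holds because $\eta<0$. Moreover $\mu\to k$ and $\eta A\to0$ as $s\to\infty$, which proves (iii). Finally, if $d\ge k+2$ and $s\ge2k+1$, then
\[
K\ge\frac{(k+1)(s-1)}s\ge\frac{k(s+1)}s=A.
\]
So (ii) follows from (i) and Theorem \ref{theo:main}.
\end{proof}

\begin{coro}\label{coro:sharp}
\begin{enumerate}[(i)]
\item Let $d\ge4$ be even, or let $d\equiv3\pmod4$. There are real ETFs with zero sum, arbitrarily small $\alpha$ and $r/n=(d-1)(1+\alpha)$ whose frame tensors of order $d$ have a spurious robust eigenvector.
\item For every prime power $q\ge3$ there is a complex ETF in dimension $n=q^2+q+1$ whose frame tensors have spurious robust eigenvectors for all even $d$ with $4\le d\le\sqrt n+1$.
\end{enumerate}
\end{coro}
\begin{proof}
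(i) Let $k=d-1$, which is not divisible by $4$. By Wilson's theorem \cite{Wi75}, a Steiner system with parameters $k$ and $s$ exists for all sufficiently large $s$ such that $k$ divides $s(s-1)$. Take $s=2^j-1$, where $2^j\equiv1$ modulo the odd part of $k$, and use the Sylvester Hadamard matrix of order $2^j$.

(ii) Use the projective plane of order $q$ and the Fourier matrix of order $q+2$. Here $k=s=q+1>\sqrt n$.
\end{proof}

\begin{ex}
The $35$ lines of the projective space $\mathrm{PG}(3,2)$ form a Steiner system with $k=3$ and $s=7$. They give an ETF of $120$ vectors in $\R^{35}$. For $d=4$, the vector $\mathbf1_{35}$ is a spurious robust eigenvector, and the Jacobian there has spectral radius $\frac{39}{43}$. For every even $d\ge6$, almost every orbit converges to a frame vector up to sign.
\end{ex}

\begin{ex}
The $276$ equiangular lines in $\R^{23}$, see \cite{LS73}, have $\alpha=\frac15$, $A=12$ and $B=\frac{27}5$. They can be realized in the orthogonal complement of $\mathbf h=\frac12(5,1,\ldots,1)\in\R^{24}$ by the vectors
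\[
4\mathbf e_0+4\mathbf e_i-\mathbf h\quad(1\le i\le23),\qquad2\mathbf e_0+2\sum_{i\in D}\mathbf e_i-\mathbf h,
\]
where $D$ runs through the $253$ blocks of the Witt design $S(4,7,23)$. After normalization, the first $23$ vectors form a clique with $\beta=B$. Its centre has the same inner product with all other vectors, and by tightness the modulus is $\frac13$. For $d=6$ we have $\eta=\frac1{81}$ and $K=4$. So \eqref{eq:clique} holds, and there is a spurious robust eigenvector. For even $d\ge8$ we have $K\ge\frac{28}5>B$, and there is none. Thus the second half of \eqref{eq:crit} identifies exactly the order from which the iteration is reliable for this frame.
\end{ex}

\section{Conclusion}
For equiangular tight frames of coherence at most $\frac13$ and even order $d\ge 4$, the inequality \eqref{eq:crit} guarantees that the generators are the only robust eigenvectors. The regular simplex tensors of \cite{CRS22} with $n\ge3$ are the case of smallest redundancy. The behaviour found there persists for all real and complex frames up to redundancy $(d-1)(1-\alpha)$, and it can fail at $(d-1)(1+\alpha)$.

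Several questions remain. We do not claim that \eqref{eq:crit} is necessary for every frame, and it would be interesting to know whether highly redundant ETFs without large cliques can avoid spurious robust eigenvectors. For complex frames, Corollaries \ref{coro:main} and \ref{coro:sharp} leave a factor of two in the order that suffices for all ETFs of a given dimension. For odd $d$ our result is asymptotic and concerns fixed points only, and for $d\equiv1\pmod4$ we have not shown that the threshold $d-1$ is optimal. Unequal weights also require new arguments, because the generators are then in general no longer eigenvectors.

\end{document}
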